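# FedHalf: How Many Local Steps Does a Stateless Client Need in Personalised Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedPop` (Kotelevskii et al., 2022) personalises federated learning through a mixed-effects model, trained by running a Markov chain on each client. Its convergence guarantee relies on clients keeping their chain between rounds. A client that takes part only once must instead estimate the gradient of its log-marginal likelihood from scratch, within a budget of $M$ evaluations of its loss and gradient. We determine the smallest budget for which this can be done without bias in linear mixed models. With $N$ observations per client and a $d$-dimensional random effect, it is $\lceil\min(N,d+1)/2\rceil$, half of what a client needs to compute its own marginal likelihood. At this budget we construct an exactly unbiased estimator with finite variance, and stochastic approximation converges with no residual term. With one evaluation fewer, every stateless algorithm has an error floor, however many clients it sees. For logistic models, we show that the budget must grow linearly in $N$ even when $d=1$. Our construction also gives unbiased estimators of $\log\det(I+B)$ and $(I+B)^{-1}$ from $\lceil\operatorname{rank}(B)/2\rceil$ matrix-vector products.

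## 1 Introduction

In cross-device federated learning (FL), most devices are contacted once or not at all. For the standard FL objective this causes no bias. That objective is an average of local losses, so one gradient from a fresh client is an unbiased estimate of the global gradient.

Personalisation changes the picture. In `FedPop` (Kotelevskii et al., 2022), a client contributes the logarithm of an integral over its own random effect. The algorithm `FedSOUL` estimates the gradient of this term with $M$ Langevin steps. Its analysis covers every $M\ge1$, provided each chain resumes where it stopped. For very low participation rates, Kotelevskii et al. propose a *stateless* variant that restarts the chain from the prior. They give no guarantee for it, and report that it needs $M=50$ to match the stateful version on a synthetic linear model.

We ask whether longer runs can ever fully replace memory. *Is there a number of local steps at which stateless clients optimise the `FedPop` objective exactly, and what is the smallest one?*

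**Proposed Approach.** The natural guess is that a client must work until it has solved its local inference problem. In a linear model this takes $\min(N,d+1)$ evaluations. The guess is wrong by a factor of two, because the client only has to be correct on average. We write the logarithm of a Gaussian integral of rank at most $2M$ as a signed mixture of products of $2M$ Gaussian integrals. We then estimate these integrals in pairs, with one evaluation per pair.

**Benefits.** The resulting algorithm, `FedHalf`, needs no client memory and has neither client drift nor discretisation bias. Its evaluations are non-adaptive, so they can run in parallel. For small data sets their number does not depend on $d$. To our knowledge, the existing unbiased estimators of such quantities need, in the worst case, enough evaluations to solve the local problem. Our variance constant is large, so the result settles what is possible and is not yet a practical method.

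**Outline and Contributions.** Section 2 formalises the question and presents `FedHalf`. Section 3 contains four contributions.

1. `FedHalf` is exactly unbiased at the budget $M^\star=\lceil\min(N,d+1)/2\rceil$ and converges at rate $K^{-1/2}$ in the number $K$ of rounds.
2. No stateless algorithm is consistent below $M^\star$, or below $N/4$ for logistic models.
3. The threshold $M^\star$ for vanishing bias is the same for every prior density.
4. The construction gives unbiased matrix-vector estimators of log-determinants and inverses at the optimal budget.

Section 4 discusses earlier work and Section 5 gives examples. All proofs are in the supplement.

## 2 Proposed Approach

**Problem Formulation.** A client with data set $\mathrm D$ has a negative log-likelihood $\ell_{\mathrm D}(\phi,z)$, where $\phi$ is the fixed effect and $z\in\mathbb R^d$ the random effect. Unless stated otherwise, the prior on $z$ is $\mathrm N(\mu,\sigma^2I_d)$, as in the experiments of Kotelevskii et al. (2022). Write $\theta=(\phi,\mu,\sigma)\in\Theta$. For a population $\mathsf P$ of data sets, the goal is to minimise

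$$
f(\theta)=\int f_{\mathrm D}(\theta)\,\mathsf P(\mathrm d\mathrm D),\qquad f_{\mathrm D}(\theta)=-\log\mathbb E_{Z\sim\mathrm N(\mu,\sigma^2I_d)}\big[e^{-\ell_{\mathrm D}(\phi,Z)}\big].\tag{1}
$$

If $\mathsf P$ is uniform over $b$ clients, this is the `FedPop` objective with a flat hyperprior, divided by $b$. A hyperprior would only add a term known to the server. As in the original analysis, the data need not follow the model.

Our main object is the *linear mixed model*

$$
\ell_{\mathrm D}(\phi,z)=\tfrac12\|X(\phi)z-y(\phi)\|^2,\qquad X(\phi)\in\mathbb R^{N\times d},\quad y(\phi)\in\mathbb R^N.\tag{2}
$$

Smaller data sets are padded with zero rows. The dependence on $\phi$ may be nonlinear, so (2) covers a personalised regression head on a shared network. We also consider the *random-intercept logistic model*, in which $d=1$ and

$$
\ell_{\mathrm D}(z)=\sum_j\big[\log(1+e^{z+o_j})-y_j(z+o_j)\big].\tag{3}
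$$

Here there are at most $N$ labels $y_j\in\{0,1\}$, with offsets $o_j\in[-1,1]$.

**Stateless Algorithms.** A *local evaluation* at $z$ returns $\ell_{\mathrm D}(\phi,z)$ and $\nabla_z\ell_{\mathrm D}(\phi,z)$. A *stateless algorithm with budget $M$* meets a finite sequence of clients drawn independently from $\mathsf P$. It accesses each client only through at most $M$ local evaluations and at most $M$ evaluations of $\nabla_\phi\ell_{\mathrm D}$. This is the cost of a `FedSOUL` round, with loss values also revealed. The evaluation points and the final output may be any measurable functions of a random seed and of all earlier answers. Communication and server computation are unrestricted.

**Algorithm.** Consider model (2). Write $\tilde z=(z,1)$ and set

$$
A=[X,-y]^\top[X,-y],\qquad T=\begin{pmatrix}\sigma I_d&\mu\\0&1\end{pmatrix},\qquad B=T^\top AT.
$$

Then $\ell_{\mathrm D}(\phi,\mu+\sigma\xi)=\frac12\tilde\xi^\top B\tilde\xi$ and $\operatorname{rank}B\le\min(N,d+1)$. A local evaluation is a matrix-vector product, because

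$$
A\tilde z=\big(\nabla_z\ell_{\mathrm D},\ 2\ell_{\mathrm D}-z^\top\nabla_z\ell_{\mathrm D}\big).
$$

In particular, for $v\in\mathbb R^{d+1}$ with $v_{d+1}\neq0$, one evaluation gives

$$
Bv=v_{d+1}T^\top A\tilde z,\qquad z=\mu+\sigma v_{1:d}/v_{d+1}.\tag{4}
$$

Let $\Lambda\ge1$ be a bound on $\|B\|$ and let $\delta=1/(16\Lambda^2)$. The method rests on an explicit finite complex measure $\nu$ on $\mathbb C^{2M}$, defined in (S3). It depends only on $M$ and $\Lambda$, and satisfies

$$
\log\det(I+B)=\int\prod_{j=1}^{2M}\det(I+s_jB)^{-1/2}\,\nu(\mathrm ds)\qquad\text{whenever }\operatorname{rank}B\le2M.\tag{5}
$$

Each factor on the right is a Gaussian integral, which would normally cost one evaluation to estimate. A random phase lets one real evaluation serve two factors.

By Fisher's identity, $\nabla f_{\mathrm D}$ can be recovered from the posterior moments $h=\mathbb E[\xi\mid\mathrm D]$ and $V=\mathbb E[\xi\xi^\top\mid\mathrm D]-I_d$, where $\xi=(z-\mu)/\sigma$. We obtain these moments by differentiating (5) and scaling the last coordinate by a small complex number $\tau$. Algorithm 1 gives the details. Subscripts $11$ and $12$ denote the upper-left $d\times d$ and upper-right $d\times1$ blocks, and $\top$ never involves complex conjugation.

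---

**Algorithm 1** `FedHalf`, client update at $\theta=(\phi,\mu,\sigma)$. All draws are independent.

1. Draw $s\sim|\nu|/\|\nu\|$ and set $\varpi=\|\nu\|\,\frac{\mathrm d\nu}{\mathrm d|\nu|}(s)$.
2. Draw $\tau$ uniformly on the circle $|\tau|=\sqrt\delta$, and $\zeta_1,\dots,\zeta_M$ uniformly on the unit circle.
3. Draw $g_1,\dots,g_{2M}\sim\mathrm N(0,I_{d+1})$ and set $u_j=\sqrt{s_j}\,\operatorname{diag}(I_d,\tau)\,g_j$.
4. For $m=1,\dots,M$, set $w_m^\pm=u_{2m-1}\pm\mathrm iu_{2m}$ and $v_m=\operatorname{Re}(\zeta_mw_m^+)$. Compute $Bv_m$ by (4).
5. Set $\mathcal E=\exp\big(-\sum_m\bar\zeta_m(w_m^-)^\top Bv_m\big)$ and $\Gamma=\sum_j(g_jg_j^\top-I)$.
6. Set $\hat h=-\frac12\operatorname{Re}(\varpi\tau^{-1}\mathcal E)\,\Gamma_{12}$ and $\hat V=-\frac12\operatorname{Re}\big(\varpi(1+\tau^{-2})\mathcal E\big)\,\Gamma_{11}$.
7. Draw $\xi\sim\mathrm N(0,I_d)$ and return $\hat G=(\hat G_\phi,\,-\hat h/\sigma,\,-\operatorname{tr}\hat V/\sigma)$, where
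$$\hat G_\phi=\big[1+\hat h^\top\xi+\tfrac12(\xi^\top\hat V\xi-\operatorname{tr}\hat V)\big]\nabla_\phi\ell_{\mathrm D}(\phi,\mu+\sigma\xi).$$

---

In round $k$, the server sends $\theta_k$ to one or more fresh clients. It averages their compressed outputs $\mathscr C(\hat G)$ into $\bar G_k$ and sets $\theta_{k+1}=\Pi_\Theta(\theta_k-\eta\bar G_k)$.

**Computation and Communication.** A client makes $M$ local evaluations and one evaluation of $\nabla_\phi\ell_{\mathrm D}$. It uploads one vector of the size of $\theta$. The random draws do not depend on the data and can be prepared in advance. We assume exact arithmetic throughout.

## 3 Theoretical Guarantees

Set

$$
M^\star=\big\lceil\min(N,d+1)/2\big\rceil.
$$

For comparison, computing $f_{\mathrm D}(\theta)$ itself requires $\min(N,d+1)$ evaluations. Indeed, take $A$ of that rank. After fewer evaluations, some $w\neq0$ in the range of $A$ is orthogonal to every queried $\tilde z$. The matrix $A+\varepsilon ww^\top$ then gives the same answers and a strictly larger $f_{\mathrm D}$.

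**Non-Asymptotic Convergence Bounds.** We use the following assumptions.

**H1.** $\Theta$ is convex, closed and contained in the ball of radius $R_\Theta$ centred at $0$. Moreover, $\sigma\ge\sigma_{\min}>0$ on $\Theta$.

**H2.** Every client follows (2), with $X$ and $y$ continuously differentiable. There are $L\ge1$ and $L_\phi\ge0$ such that, for every client and every $\theta\in\Theta$,

$$
\|A\|\le L,\qquad\mathbb E_{Z\sim\mathrm N(\mu,\sigma^2I_d)}\|\nabla_\phi\ell_{\mathrm D}(\phi,Z)\|^2\le L_\phi^2.
$$

**H3.** The compression operator uses fresh randomness at each call, and satisfies $\mathbb E\,\mathscr C(v)=v$ and $\mathbb E\|\mathscr C(v)-v\|^2\le\omega\|v\|^2$.

Under H1 and H2 we take $\Lambda=L(1+2R_\Theta)^2$.

**Theorem 1.** *Assume H1 and H2, and let $M\ge M^\star$. For every client and every $\theta\in\Theta$, Algorithm 1 satisfies*

$$
\mathbb E\,\hat G=\nabla f_{\mathrm D}(\theta),\qquad\mathbb E\|\hat G\|^2\le\mathsf V:=C\big(d\,\sigma_{\min}^{-2}+d^2L_\phi^2\big),
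$$

*where $C$ depends only on $M$ and $\Lambda$. Assume also that H3 holds and that $f$ is convex. With $\eta=2R_\Theta/\sqrt{(1+\omega)\mathsf VK}$ and $\bar\theta_K=K^{-1}\sum_{k<K}\theta_k$,*

$$
\mathbb E f(\bar\theta_K)-\min_\Theta f\le2R_\Theta\sqrt{(1+\omega)\mathsf V/K}.
$$

The corresponding bound for stateful `FedSOUL` contains a term that does not vanish as $K\to\infty$ at a fixed Langevin step-size. Theorem 1 has no such term.

**Lower Bounds.** The next result applies to all stateless algorithms, whether or not they estimate gradients.

**Theorem 2.** *Let $M\ge1$, and consider either*

*(i) the linear model (2) with $\|A\|\le3$ and $M<M^\star$, or*

*(ii) the logistic model (3) with $M<N/4$.*

*There are a compact interval $\mathsf I\subset(0,1)$, a constant $\varepsilon_0>0$ and two populations $\mathsf P_+,\mathsf P_-$ with the following properties. There is no fixed effect, $\Theta=\{\mu=0,\ \sigma\in\mathsf I\}$, and both objectives $f_\pm$ are smooth and strongly convex on $\Theta$. The output $\hat\theta\in\Theta$ of any stateless algorithm with budget $M$, run on any number of clients, satisfies*

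$$
\max_\pm\ \mathbb E_{\mathsf P_\pm}\Big[f_\pm(\hat\theta)-\min_\Theta f_\pm\Big]\ge\varepsilon_0.
$$

Theorems 1 and 2(i) answer our question for linear models: the smallest budget is $M^\star$.

Part (ii) shows that a low-dimensional random effect does not by itself make statelessness cheap. When $d=1$, the linear model needs one evaluation for every $N$, while the logistic model needs order $N$. This order is exact. For (3), $e^{Nz+\ell_{\mathrm D}(z)}$ is a polynomial of degree at most $2N$ in $e^z$, so $N+1$ evaluations determine $\ell_{\mathrm D}$ by Hermite interpolation.

**General Priors.** `FedPop` also allows energy-based priors. If we ask for arbitrarily small bias, the threshold does not depend on the prior.

**Theorem 3.** *Let $p$ be any probability density on $\mathbb R^d$ and let $L\ge1$. On the set $\mathsf K$ of $(d+1)\times(d+1)$ matrices with $0\preceq A\preceq LI$ and rank at most $N$, define*

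$$
F(A)=-\log\int e^{-\tilde z^\top A\tilde z/2}\,p(z)\,\mathrm dz.
$$

*Let $\hat F$ range over the estimators that use $M\ge1$ local evaluations and satisfy $\sup_{\mathsf K}\mathbb E|\hat F|<\infty$. Then*

$$
\inf_{\hat F}\ \sup_{A\in\mathsf K}\big|\mathbb E\hat F-F(A)\big|=0\quad\Longleftrightarrow\quad M\ge M^\star.
$$

**Matrix-Vector Estimators.** The construction has a consequence outside FL.

**Theorem 4.** *Let $1\le k\le n$, $M\ge1$ and $\Lambda\ge1$. Consider $n\times n$ matrices with $0\preceq B\preceq\Lambda I$ and rank at most $k$. Each of $\log\det(I+B)$ and $(I+B)^{-1}$ has an unbiased estimator with uniformly bounded variance from $M$ matrix-vector products if and only if $2M\ge k$. For the log-determinant one may take*

$$
\operatorname{Re}\int\exp\Big(-\frac12\sum_{m=1}^M\big[(s_{2m-1}+s_{2m})\,g_m^\top Bg_m+s_{2m-1}s_{2m}\|Bg_m\|^2\big]\Big)\,\nu(\mathrm ds),\tag{6}
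$$

*where the $g_m\sim\mathrm N(0,I_n)$ are independent. The variance of (6) is bounded independently of $n$.*

## 4 Related Works

**Stateless Personalised FL.** `FedSOUL` builds on the stochastic approximation scheme of De Bortoli et al. (2021). Singhal et al. (2021) avoid client state by rebuilding the local parameters at each visit. The bias caused by finitely many local steps has been analysed for particular families of algorithms (Karimireddy et al., 2020; Charles and Konečný, 2021). Theorem 2 concerns every stateless algorithm for (1).

**Unbiased Estimation.** Randomised truncation (Rhee and Glynn, 2015) removes the bias of an iterative method. Filippone and Engler (2015) and Potapczynski et al. (2021) apply it to Krylov methods for Gaussian marginal likelihoods. These estimators can be cheap on average, but exact unbiasedness requires that they sometimes run to completion. Our budget is a hard cap, like a deadline on a device. Table 1 summarises the comparison.

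| Method | Stateless | Unbiased | Worst-case evaluations |
|---|---|---|---|
| `FedSOUL`, warm start | no | no | any $M$ |
| `FedSOUL`, restart from the prior | yes | no | any $M$ |
| Randomly truncated Krylov method | yes | yes | a full Krylov run |
| Reconstruction of $A$ | yes | yes | $\min(N,d+1)$ |
| `FedHalf` | yes | yes | $\lceil\min(N,d+1)/2\rceil$, optimal |

*Table 1: Estimators of $\nabla f_{\mathrm D}$ in the linear mixed model.*

Two classical facts already contain a factor of two. First, $M$ Lanczos steps reveal $2M$ spectral moments (Golub and Meurant, 2010), which handles polynomials of degree $2M$. Second, one product gives an unbiased estimate of an inverse determinant (Weingarten and Petcher, 1981; Sohl-Dickstein, 2020). The pairing in (6) is a version of this second fact. What removes the bias of the logarithm is identity (5). We derive it by analytic continuation of the classical matrix Euler integral (Herz, 1955; Muirhead, 1982).

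**Query Lower Bounds.** Matrix-vector lower bounds for solving a single instance were proved by Braverman et al. (2020), Chewi et al. (2024) and Dereziński et al. (2026). Two recent papers are closest to our lower bounds.

Childs (2026) builds hard distributions by applying a determinant of partial derivatives to a smooth function. Lemma S5 adapts this *determinantal witness* to symmetric and Hankel matrices.

Zhou and Suzuki (2026) give two ensembles of positive definite $n\times n$ matrices that fewer than $n/2$ products cannot distinguish. The "only if" part of Theorem 4 essentially follows from their construction, and we do not claim it as new. The "if" part shows that their condition cannot be relaxed for any pair of bounded ensembles with different mean values of $\log\det(I+B)$.

Our addition on the lower-bound side is Lemma S4. It evaluates the witness on a log-marginal likelihood, for any prior and for both (2) and (3). For a centred Gaussian integral it reduces to a case of Cayley's identity (Caracciolo et al., 2013).

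## 5 Worked Examples

**Drift of Stateless `FedSOUL`.** Take $d=1$, $\sigma=1$ and $\ell_{\mathrm D}(z)=a(z-y)^2/2$. Run Langevin dynamics from the prior with step-size $\gamma<1/(1+a)$, and put $\varrho=1-\gamma(1+a)$. The iterates satisfy $\mathbb EZ_m-\mu=(1-\varrho^m)h$. The reported score for $\mu$ therefore has mean

$$
\Big(1-\frac1M\sum_{m=1}^M\varrho^m\Big)h
$$

instead of $h$. For every finite $M$, clients are reweighted according to their curvature $a$. On this model, `FedHalf` is unbiased with $M=1$. In the synthetic experiment of Kotelevskii et al. (2022), $d=2$ and $N\in\{5,10\}$, so $M^\star=2$.

**One Product for Rank Two.** Let $M=1$, $x=g^\top Bg$ and $w=\|Bg\|^2$, with $g$ standard Gaussian. The first two terms of

$$
\log\det(I+B)=\operatorname{tr}B-\tfrac12\operatorname{tr}B^2+\tfrac13\operatorname{tr}B^3-\cdots
$$

are estimated by $x-w/2$. The third seems to need a second product. However, Wick's formula gives

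$$
\mathbb E\Big[\frac{9xw-x^3}{12}\Big]=\operatorname{tr}B^3-\frac12\sum_{i<j<k}\lambda_i\lambda_j\lambda_k,
$$

where the $\lambda_i$ are the eigenvalues of $B$. The error vanishes when the rank is at most two, and (6) achieves this cancellation at all orders. In rank three the error is a determinant, which is the obstruction behind Theorem 2.

## 6 Conclusion

Stateless clients can optimise the `FedPop` objective of a linear mixed model exactly if and only if they are allowed $\lceil\min(N,d+1)/2\rceil$ local evaluations. Logistic models need order $N$ evaluations even with a scalar random effect.

These results have three limitations. First, they concern first-order access: a client that can factorise its design matrix can compute the Gaussian score directly. Second, the constant $C$ given by our proof grows faster than exponentially in $M$, and we do not know whether polynomial variance is possible at the threshold. Third, the logistic threshold is located only between $N/4$ and $N+1$.

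---

# SUPPLEMENTARY MATERIAL

**Notations and conventions.** For a complex measure $\nu$, $|\nu|$ is its variation and $\|\nu\|$ is the total mass of $|\nu|$. Complex powers of scalars use the principal branch. If $B\succeq0$ has eigenvalues $\lambda_i$, then $\det(I+sB)^{-1/2}$ means $\prod_i(1+s\lambda_i)^{-1/2}$, and $\|v\|_B^2=v^\top Bv$ for real $v$. The multivariate gamma function is $\Gamma_r(a)=\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(a-j/2)$.

## S1 Theoretical analysis of `FedHalf`

### S1.1 Preliminaries

Let $r=2M$ and $\mathsf S=[0,1]\cup\{s\in\mathbb C:|s|\le\delta\}$. For $\alpha\in\mathbb C\setminus\mathbb Z$, define a complex measure $\kappa_\alpha$ on $[\delta,1)\cup\{|t|=\delta\}$ by

$$
\int\psi\,\mathrm d\kappa_\alpha=\int_\delta^1\psi(t)t^{\alpha-1}\mathrm dt+\frac{\mathrm i\,\delta^\alpha}{e^{2\pi\mathrm i\alpha}-1}\int_0^{2\pi}\psi(\delta e^{\mathrm i\vartheta})e^{\mathrm i\alpha\vartheta}\mathrm d\vartheta.
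$$

For $\psi(t)=t^k$, the second term equals $\delta^{\alpha+k}/(\alpha+k)$. Suppose that $\operatorname{Re}\alpha>0$ and that $\psi$ is holomorphic near $\{|t|\le\delta\}$ and integrable on $[\delta,1)$. Expanding $\psi$ in a power series then gives

$$
\int\psi\,\mathrm d\kappa_\alpha=\int_0^1\psi(t)t^{\alpha-1}\mathrm dt.\tag{S1}
$$

For $k=1,\dots,r$, put $\alpha_k=(r-k+1)\big(a-\frac{r-1}2\big)$. The set

$$
\mathsf O=\Big\{(a,b)\in\mathbb C^2:\ 2a,\alpha_1,\dots,\alpha_r\notin\mathbb Z,\ \operatorname{Re}b>\tfrac{r-1}2\Big\}
$$

is open and connected. For $(a,b)\in\mathsf O$ and $H$ bounded and measurable on $\mathsf S^r$, define

$$
J_{a,b}(H)=\int H(s)\prod_j(1-s_j)^{b-\frac{r+1}2}\prod_{i<j}(s_i-s_j)\prod_k\kappa_{\alpha_k}(\mathrm dt_k),\qquad s_j=t_1\cdots t_j.\tag{S2}
$$

On the domain of integration, $s_j\in\mathsf S\setminus\{0\}$, $\operatorname{Re}(1-s_j)>0$ and $1-|t_j|\le|1-s_j|\le2$. Since $\operatorname{Re}b-\frac{r+1}2>-1$, the integral converges absolutely and locally uniformly on $\mathsf O$.

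If $|a|=1/(4r)$, then $0<|ka|<1/2$ for $1\le k\le r$, so $(a,r/2-a)\in\mathsf O$. We can therefore define a finite complex measure $\nu$ on $(\mathsf S\setminus\{0\})^r$ by

$$
\int H\,\mathrm d\nu=-\frac{\pi^{r^2/2}}{2\pi\mathrm i}\oint_{|a|=1/(4r)}\frac{J_{a,\,r/2-a}(H)}{\Gamma_r(a)\,\Gamma_r(r/2-a)}\,\frac{\mathrm da}{a^2}.\tag{S3}
$$

### S1.2 Main Results

The proofs below use Lemmata S1–S3, which are proved in Section S1.3.

**Proof of Theorem 1.** Since $M\ge M^\star$, we have $\operatorname{rank}B\le r$. Since $s_j\ne0$, the last coordinate of each $v_m$ is almost surely nonzero, so (4) applies.

*Integrability.* Given $(s,\tau)$, we have $\operatorname{Im}u_j=F_jg_j$ with $F_j$ real, diagonal and of norm at most $\sqrt\delta$. The matrix $F_jBF_j$ has rank at most $r$ and norm at most $\delta\Lambda\le1/16$. Lemma S2 gives

$$
\mathbb E\big[|\mathcal E|^4\mid s,\tau\big]\le\prod_{j=1}^r\mathbb E\,e^{4g_j^\top F_jBF_jg_j}\le2^{r^2/2}.\tag{S4}
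$$

This justifies the exchanges of expectations below.

*Posterior moments.* Let $B_\tau=\operatorname{diag}(I_d,\tau)\,B\operatorname{diag}(I_d,\tau)$. Average first over the phases with Lemma S2, and then over $(g,s)$ with Lemma S3. This gives

$$
-\tfrac12\,\mathbb E[\varpi\mathcal E\,\Gamma\mid\tau]=(I+B_\tau)^{-1}-I.\tag{S5}
$$

The posterior law of $(z-\mu)/\sigma$ is $\mathrm N(h,Q^{-1})$, where $Q=I_d+B_{11}$ and $h=-Q^{-1}B_{12}$. Let $\rho=B_{22}-B_{12}^\top Q^{-1}B_{12}$, which lies in $[0,\Lambda]$. Block inversion yields

$$
\big[(I+B_\tau)^{-1}\big]_{11}=Q^{-1}+\frac{\tau^2hh^\top}{1+\tau^2\rho},\qquad\big[(I+B_\tau)^{-1}\big]_{12}=\frac{\tau h}{1+\tau^2\rho}.
$$

Both expressions are holomorphic on a neighbourhood of $\{|\tau|\le\sqrt\delta\}$. Multiplying by $\tau^{-k}$ and averaging over the circle extracts the $k$-th Taylor coefficient. Hence

$$
\mathbb E\hat h=h,\qquad\mathbb E\hat V=Q^{-1}-I_d+hh^\top=V.
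$$

*Unbiasedness.* Differentiating under the integral in (1) gives

$$
\nabla_\mu f_{\mathrm D}=-h/\sigma,\qquad\partial_\sigma f_{\mathrm D}=-\operatorname{tr}V/\sigma,\qquad\nabla_\phi f_{\mathrm D}=\mathbb E[\nabla_\phi\ell_{\mathrm D}(\phi,Z)\mid\mathrm D].
$$

It remains to treat $\phi$. Each coordinate of $\nabla_\phi\ell_{\mathrm D}(\phi,\mu+\sigma\xi)$ has the form $c_0+c_1^\top\xi+\langle C_2,\xi\xi^\top-I\rangle$, with $C_2$ symmetric. Its posterior mean is $c_0+c_1^\top h+\langle C_2,V\rangle$. For standard Gaussian $\xi$, the three terms are orthogonal, and

$$
\mathbb E\big[\langle C_2,\xi\xi^\top-I\rangle\langle V,\xi\xi^\top-I\rangle\big]=2\langle C_2,V\rangle.
$$

The vector $\xi$ of step 7 is independent of $(\hat h,\hat V)$, so $\mathbb E\hat G_\phi=\nabla_\phi f_{\mathrm D}$.

*Second moment.* Direct computation gives

$$
\mathbb E\|\Gamma_{12}\|^2=\mathbb E(\Gamma_{12}^\top\xi)^2=rd,\qquad\mathbb E(\operatorname{tr}\Gamma_{11})^2=2rd,\qquad\mathbb E(\xi^\top\Gamma_{11}\xi-\operatorname{tr}\Gamma_{11})^2=2rd(d+1).
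$$

For a Gaussian polynomial of degree at most four, the $L^8$ norm is at most an absolute constant times the $L^2$ norm (Janson, 1997, Theorem 5.10). Minkowski's inequality extends this to vector-valued polynomials. We also have $|\varpi|=\|\nu\|$ and $|\tau|=\sqrt\delta$.

Now apply Hölder's inequality, with $\mathcal E$ in $L^4$ by (S4) and each polynomial factor in $L^8$. The $(\mu,\sigma)$ components have second moment at most $Cd/\sigma_{\min}^2$. The $\phi$ component has second moment at most $Cd^2L_\phi^2$.

*Convergence.* By Jensen's inequality, $\|\nabla f_{\mathrm D}\|\le\sqrt{\mathsf V}$ on $\Theta$, so we may differentiate under $\mathsf P$. By H3, $\bar G_k$ is conditionally unbiased, with second moment at most $(1+\omega)\mathsf V$. Let $\theta^\star$ be a minimiser. Convexity of $f$ and non-expansiveness of $\Pi_\Theta$ give

$$
\mathbb E\|\theta_{k+1}-\theta^\star\|^2\le\mathbb E\|\theta_k-\theta^\star\|^2-2\eta\,\mathbb E[f(\theta_k)-f(\theta^\star)]+\eta^2(1+\omega)\mathsf V.
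$$

Summing over $k<K$ bounds the error of $\bar\theta_K$ by $2R_\Theta^2/(\eta K)+\eta(1+\omega)\mathsf V/2$. The choice of $\eta$ gives the claim. ∎

**Proof of Theorem 3, "if" part.** The function $F$ is continuous on the compact set $\mathsf K$, so it is a uniform limit of polynomials.

A homogeneous polynomial of degree $k$ can be written as $\langle\mathcal T,A^{\otimes k}\rangle$. For $A\in\mathsf K$, its value is unchanged if $\mathcal T$ is projected orthogonally onto $\operatorname{span}\{\Xi^{\otimes k}:\Xi\in\mathsf K\}$. Hence $F$ is a uniform limit of finite linear combinations of the functions $(\operatorname{tr}A\Xi)^k$, with $\Xi\in\mathsf K$.

Each such $\Xi$ has rank at most $2M$, so $\Xi=\sum_{j\le2M}u_ju_j^\top$ with $u_j$ real. After an arbitrarily small perturbation, each $u_j$ has a nonzero last coordinate. Form $w_m^\pm$ and $v_m$ as in step 4 of Algorithm 1. By (S7) below,

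$$
\mathbb E\Big(2\sum_m\bar\zeta_m(w_m^-)^\top Av_m\Big)^k=(\operatorname{tr}A\Xi)^k.
$$

Choose one term of the linear combination at random, reweight it and take the real part. This is a bounded unbiased estimator of the combination, and it uses $M$ evaluations. ∎

**Proof of Theorem 4, "if" part.** For $s,s'\in\mathsf S$, put $\Sigma=(I+sB)(I+s'B)-I$. This matrix is diagonal in an orthonormal eigenbasis of $B$. It has at most $r$ nonzero eigenvalues, and their real parts are at least $-3\delta\Lambda^2=-3/16$. Therefore

$$
\mathbb E\,e^{-g^\top\Sigma g/2}=\det(I+sB)^{-1/2}\det(I+s'B)^{-1/2},\qquad\mathbb E\big|e^{-g^\top\Sigma g/2}\big|^2\le(8/5)^{r/2}.
$$

By independence and Lemma S1, (6) is unbiased. Its second moment is at most $\|\nu\|^2(8/5)^{M^2}$.

For the inverse, run steps 1–5 of Algorithm 1 in dimension $n$ with $\tau=1$. Both (S4) and (S5) remain valid. Thus $I-\frac12\operatorname{Re}(\varpi\mathcal E)\Gamma$ is unbiased for $(I+B)^{-1}$ and has uniformly bounded variance. ∎

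### S1.3 Supporting Lemmata

The first lemma is identity (5), written in terms of eigenvalues.

**Lemma S1.** *For every $\lambda\in[0,\Lambda]^r$,*

$$
\sum_{i=1}^r\log(1+\lambda_i)=\int\prod_{i,j=1}^r(1+s_j\lambda_i)^{-1/2}\,\nu(\mathrm ds).
$$

*Proof.* Let $W=\operatorname{diag}(\lambda)$, and let $O$ be a Haar orthogonal $r\times r$ matrix. Set

$$
H_c(s)=\mathbb E\det\big(I+W^{1/2}O\operatorname{diag}(s)O^\top W^{1/2}\big)^{-c}.
$$

The convex domain $\{s:\min_j\operatorname{Re}s_j>-1/\Lambda\}$ contains $\mathsf S^r$. On this domain, the matrix inside the determinant is symmetric with positive definite real part. Its determinant therefore has a holomorphic logarithm that vanishes at $s=0$. With this branch, $H_c(s)$ is holomorphic in $(c,s)$.

*Step 1: the Euler integral.* For real $a,b>(r-1)/2$,

$$
\int_{0\prec S\prec I}\frac{\det S^{\,a-\frac{r+1}2}\det(I-S)^{b-\frac{r+1}2}}{\det(I+SW)^{a+b}}\,\mathrm dS=\frac{\Gamma_r(a)\Gamma_r(b)}{\Gamma_r(a+b)}\det(I+W)^{-a}.
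$$

For $W=0$ this is the multivariate beta integral. For general $W$, substitute $S=U(I+U)^{-1}$, whose Jacobian is $\det(I+U)^{-r-1}$. The left side becomes

$$
\int_{U\succ0}\det U^{\,a-\frac{r+1}2}\det\big(I+U(I+W)\big)^{-a-b}\,\mathrm dU.
$$

Rescaling $U$ by $(I+W)^{-1/2}$ on both sides extracts the factor $\det(I+W)^{-a}$.

Next write $S=O\operatorname{diag}(s)O^\top$ with $s_1>\dots>s_r$. By Muirhead (1982, Theorem 3.2.17),

$$
\mathrm dS=\frac{\pi^{r^2/2}}{\Gamma_r(r/2)}\prod_{i<j}(s_i-s_j)\,\mathrm ds\,\mathrm dO.
$$

The substitution $s_j=t_1\cdots t_j$, with $t\in(0,1)^r$, turns $\prod_js_j^{a-(r+1)/2}\mathrm ds$ into $\prod_kt_k^{\alpha_k-1}\mathrm dt$.

The rest of the integrand is holomorphic in $t_k$ on $|t_k|<1/\Lambda$, whenever the other coordinates lie in $(0,1)\cup\{|t|=\delta\}$. We may thus apply (S1) to one coordinate at a time. For $(a,b)\in\mathsf O$ real with $a>(r-1)/2$, we obtain

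$$
\frac{\pi^{r^2/2}}{\Gamma_r(r/2)}\,J_{a,b}(H_{a+b})=\frac{\Gamma_r(a)\Gamma_r(b)}{\Gamma_r(a+b)}\det(I+W)^{-a}.\tag{S6}
$$

Both sides are holomorphic on the connected set $\mathsf O$, so (S6) holds throughout $\mathsf O$.

*Step 2: the integrand factorises when $a+b=r/2$.* Let $s\in[0,\infty)^r$ and $S=O\operatorname{diag}(s)O^\top$. Let $Y$ be an independent $r\times r$ standard Gaussian matrix. Integrating over the columns of $Y$ gives

$$
H_{r/2}(s)=\mathbb E\,e^{-\frac12\operatorname{tr}(WS^{1/2}YY^\top S^{1/2})},\qquad\prod_{i,j}(1+s_j\lambda_i)^{-1/2}=\mathbb E\,e^{-\frac12\operatorname{tr}(WY\operatorname{diag}(s)Y^\top)}.
$$

The laws of $S^{1/2}YY^\top S^{1/2}$ and $Y\operatorname{diag}(s)Y^\top$ are both invariant under orthogonal conjugation. The first matrix has the same spectrum as $Y^\top SY$. Because $Y$ is square, $Y^\top SY$ has the same law as the second matrix.

The two matrices therefore have the same law, and $H_{r/2}(s)=\prod_{i,j}(1+s_j\lambda_i)^{-1/2}$. By analyticity this extends to $\mathsf S^r$.

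*Step 3: the logarithm.* Take $|a|=1/(4r)$ and $b=r/2-a$ in (S6). By (S3) and Cauchy's formula,

$$
\int H_{r/2}\,\mathrm d\nu=-\frac1{2\pi\mathrm i}\oint\det(I+W)^{-a}\frac{\mathrm da}{a^2}=\log\det(I+W).\qquad∎
$$

The next lemma shows that one real product can stand in for two complex quadratic forms.

**Lemma S2.** *Let $B\succeq0$ be real, let $u,u'$ be complex vectors, and let $\zeta$ be uniform on the unit circle. Put $w^\pm=u\pm\mathrm iu'$, $v=\operatorname{Re}(\zeta w^+)$ and $E=\exp(-\bar\zeta(w^-)^\top Bv)$. Then*

$$
\mathbb E_\zeta E=e^{-(u^\top Bu+u'^\top Bu')/2},\qquad|E|\le e^{\|\operatorname{Im}u\|_B^2+\|\operatorname{Im}u'\|_B^2}.
$$

*Proof.* We have $2\bar\zeta v=w^++\bar\zeta^2\overline{w^+}$. Since $B$ is symmetric,

$$
2\bar\zeta(w^-)^\top Bv=u^\top Bu+u'^\top Bu'+\bar\zeta^2(w^-)^\top B\overline{w^+}.\tag{S7}
$$

The first claim follows because $\mathbb E\bar\zeta^{2k}=0$ for $k\ge1$.

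For the second, note that $w^--\overline{w^+}=2\operatorname{Im}u'+2\mathrm i\operatorname{Im}u$. Hence $\operatorname{Re}(\bar\zeta w^-)=v+v'$, where $\|v'\|_B^2\le4(\|\operatorname{Im}u\|_B^2+\|\operatorname{Im}u'\|_B^2)$. Completing the square gives

$$
\log|E|=-(v+v')^\top Bv\le\tfrac14\|v'\|_B^2.\qquad∎
$$

**Lemma S3.** *Let $0\preceq B\preceq\Lambda I$ have rank at most $r$. For $\tau\in[-1,1]$, and for complex $\tau$ with $|\tau|<2\sqrt\delta$,*

$$
I-(I+B_\tau)^{-1}=\frac12\int\mathbb E\Big[\Gamma\,e^{-\frac12\sum_js_jg_j^\top B_\tau g_j}\Big]\,\nu(\mathrm ds).
$$

*Proof.* Apply $\lambda_i\partial_{\lambda_i}$ to Lemma S1 and read the result in an eigenbasis of $B$. This gives

$$
B(I+B)^{-1}=-\frac12\int\sum_js_jB(I+s_jB)^{-1}\prod_l\det(I+s_lB)^{-1/2}\,\nu(\mathrm ds),
$$

where both sides vanish on $\ker B$. Gaussian integration gives

$$
\mathbb E\big[(gg^\top-I)e^{-sg^\top Bg/2}\big]=-sB(I+sB)^{-1}\det(I+sB)^{-1/2}.
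$$

These two identities prove the claim for $\tau=1$. For $\tau\in[-1,1]$, the matrix $B_\tau$ satisfies the same hypotheses as $B$, so the claim holds there too.

It remains to check that both sides are holomorphic on $|\tau|<2\sqrt\delta$. On the left, the Schur complement of the upper-left block is $1+\tau^2\rho$ with $\rho\in[0,\Lambda]$, and this does not vanish. On the right, $\operatorname{Re}(s_jg_j^\top B_\tau g_j)\ge-\|\operatorname{Im}u_j\|_B^2\ge-\|g_j\|^2/4$. The integrand is thus dominated by the integrable function $\|\Gamma\|\exp(\sum_j\|g_j\|^2/8)$. ∎

## S2 Lower bounds for stateless algorithms

### S2.1 Assumptions

Let $q=2M+1$. We treat all models through one structural assumption.

**A1.** A family of admissible data sets is indexed by $c$ in a nonempty open subset $\mathsf U$ of a Euclidean space $\mathsf E$. There is a linear map $\mathcal H$ from $\mathsf E$ to the symmetric $q\times q$ matrices such that the following conditions hold.

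(i) The marginal likelihood is $\mathcal Z(c)=\int e^{-\langle c,x\rangle}\pi(\mathrm dx)<\infty$ for a probability measure $\pi$. For $\pi$-almost every $x$, the matrix $\mathcal H(x)$ is positive semidefinite of rank at most one. For every $v\ne0$, we have $\pi(v^\top\mathcal H(x)v>0)>0$.

(ii) The evaluation at $z$ is a measurable function of $(z,\mathcal O_zc)$, where $\mathcal O_z$ is a linear map depending continuously on $z$. Moreover, $\operatorname{rank}\mathcal H(x)\le2$ for $x\in(\ker\mathcal O_z)^\perp$.

Put $P(x)=\det\mathcal H(x)$, and let $P(\partial)$ be the corresponding differential operator of order $q$ in $c$.

### S2.2 Verification of A1

*Linear model.* If $M<M^\star$, then $q\le\min(N,d+1)$. Let $\mathsf E$ be the symmetric $q\times q$ matrices with the trace inner product. Take $\mathsf U=\{0\prec c\prec I\}$ and let $\mathcal H$ be the identity.

With $\check z=(z_1,\dots,z_{2M},1)$, set $\ell_c(z)=\frac12\|c^{1/2}\check z\|^2$. This is model (2) with $q$ observations. Condition (i) holds with $\pi$ the law of $\check Z\check Z^\top/2$, for any prior with a density. Condition (ii) holds with $\mathcal O_zc=c\check z$, since $(\ker\mathcal O_z)^\perp=\{u\check z^\top+\check zu^\top:u\in\mathbb R^q\}$.

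*Logistic model.* If $M<N/4$, use $n=4M+1\le N$ observations, all with label $0$. Let $v(t)=(t,\dots,t^n)$. Then

$$
e^{\ell_{\mathrm D}(z)}=\prod_j(1+e^{o_j}e^z)=1+\langle c,v(e^z)\rangle,
$$

where $c\in\mathbb R^n$ lists the elementary symmetric functions of the $e^{o_j}$. Distinct offsets in $(-1,1)$ give an open set $\mathsf U$ of such vectors.

Let $\mathcal H(x)=(x_{i+j+1})_{0\le i,j\le2M}$ and $w(t)=(1,t,\dots,t^{2M})$. Then $\mathcal H(v(t))=t\,w(t)w(t)^\top$. Condition (i) holds with $\pi$ the law of $Yv(e^Z)$, where $Y$ is an independent standard exponential variable.

For (ii), take $\mathcal O_zc=(\langle c,v(e^z)\rangle,\langle c,v'(e^z)\rangle)$. The map $\mathcal H$ sends any combination of $v(t)$ and $v'(t)$ to a matrix of the form $uw(t)^\top+w(t)u^\top$, which has rank at most two.

### S2.3 Main Results

Lemmata S4 and S5 below provide two compactly supported laws $\mathsf Q_\pm$ on $\mathsf U$. These laws do not depend on the prior, and $M$ evaluations cannot distinguish them. The mean of $-\log\mathcal Z$ is strictly larger under $\mathsf Q_+$ than under $\mathsf Q_-$.

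**Proof of Theorem 2.** Take the prior $\mathrm N(0,\sigma^2I_d)$, and write $f_c(\sigma)=-\log\mathcal Z(c)$. Then

$$
\Delta(\sigma)=\int f_c(\sigma)\,(\mathsf Q_+-\mathsf Q_-)(\mathrm dc)>0\qquad\text{for every }\sigma>0.
$$

This function is smooth on $(0,\infty)$. As $\sigma\to0$, it tends to $\int\ell_c(0)\,\mathrm d(\mathsf Q_+-\mathsf Q_-)$. This limit is zero, because one evaluation reveals $\ell_c(0)$. Hence $\Delta'(\sigma_0)\ne0$ for some $\sigma_0\in(0,1)$.

We next construct a population $\mathsf P_0$ whose objective $f_0$ satisfies $f_0'(\sigma_0)=0$ and $f_0''(\sigma_0)>0$.

In the linear model, give every client one observation, with $X=e_1^\top$ and $y^2=1+\sigma_0^2$. Then $\|A\|\le3$ and

$$
f_0(\sigma)=\tfrac12\log(1+\sigma^2)+\frac{1+\sigma_0^2}{2(1+\sigma^2)},\qquad f_0'(\sigma)=\frac{\sigma(\sigma^2-\sigma_0^2)}{(1+\sigma^2)^2}.
$$

In the logistic model, give every client two observations with zero offsets. The labels $(0,1)$ have marginal likelihood $u(\sigma)=\mathbb E[1/(4\cosh^2(\sigma\xi/2))]$, where $\xi\sim\mathrm N(0,1)$. This function satisfies $u'<0$. The labels $(0,0)$ have marginal likelihood $\frac12-u(\sigma)$. Mix these two data sets with weights $2u_0$ and $1-2u_0$, where $u_0=u(\sigma_0)$. The objective

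$$
f_0=-2u_0\log u-(1-2u_0)\log\big(\tfrac12-u\big)
$$

has a nondegenerate minimum at $u=u_0$, as required.

Choose a compact interval $\mathsf I\subset(0,1)$ with $\sigma_0$ in its interior, on which $f_0''>0$ and $\Delta'\neq0$. Put $\mathsf P_\pm=(1-\varepsilon)\mathsf P_0+\varepsilon\mathsf Q_\pm$. For small $\varepsilon>0$, both objectives $f_\pm$ are strongly convex on $\mathsf I$ and have interior minimisers. These minimisers differ, because $f_+'-f_-'=\varepsilon\Delta'$ never vanishes on $\mathsf I$. Hence

$$
\varepsilon_0:=\tfrac12\min_{\mathsf I}\Big[\big(f_+-\min_{\mathsf I}f_+\big)+\big(f_--\min_{\mathsf I}f_-\big)\Big]>0.
$$

Condition on the seed and on all earlier answers. By Lemma S5, the next client's transcript has the same law under $\mathsf P_+$ and $\mathsf P_-$. By induction, so does $\hat\theta$. The two expected errors therefore sum to at least $2\varepsilon_0$. ∎

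**Proof of Theorem 3, "only if" part.** If $M<M^\star$, any admissible $\hat F$ has the same mean under $\mathsf Q_+$ and $\mathsf Q_-$. Its worst-case bias is therefore at least $\frac12\int F\,\mathrm d(\mathsf Q_+-\mathsf Q_-)$, which is positive. ∎

**Proof of Theorem 4, "only if" part.** If $2M<k$, take $B=\operatorname{diag}(c,0)$ with $0\prec c\prec I_q$. Then A1 holds as for the linear model, with $\pi$ the law of $gg^\top/2$ and $\mathcal Z(c)=\det(I+c)^{-1/2}$. Lemma S4 gives

$$
P(\partial)\log\det(I+c)=\frac{2^{1-q}(q-1)!}{\det(I+c)}>0.
$$

Differentiating in the direction $I$ gives $P(\partial)\operatorname{tr}(I+c)^{-1}<0$. By Lemma S5, both functions have different means under $\mathsf Q_+$ and $\mathsf Q_-$, so neither has an unbiased estimator with uniformly bounded variance. ∎

### S2.4 Supporting Lemmata

The first lemma identifies a part of the log-marginal likelihood that $M$ evaluations cannot see. In the linear model, its right side is a constant times the determinant of the posterior covariance of $(z_1,\dots,z_{2M})$.

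**Lemma S4.** *Assume A1(i), and let $\pi_c(\mathrm dx)\propto e^{-\langle c,x\rangle}\pi(\mathrm dx)$. Then, on $\mathsf U$,*

$$
P(\partial)(-\log\mathcal Z)=(q-1)!\,\det\int\mathcal H(x)\,\pi_c(\mathrm dx)>0.
$$

*Proof.* The Laplace transform $\mathcal Z$ is finite on an open set, so it is smooth there and can be differentiated under the integral. Fix $c$. By the chain rule,

$$
a\mapsto\mathcal Z^{-a}P(\partial)\mathcal Z^a
$$

is a polynomial of degree at most $q$. Its coefficient of $a^q$ is $P(\nabla\log\mathcal Z)$.

For $a\in\{0,1,\dots,q-1\}$, the function $\mathcal Z^a$ is the Laplace transform of the convolution power $\pi^{*a}$. Under this measure, $\mathcal H(x)$ has rank at most $a<q$, so $P(x)=0$ almost surely. Hence $P(\partial)\mathcal Z^a=0$ at these $q$ values of $a$. It follows that

$$
P(\partial)\mathcal Z^a=a(a-1)\cdots(a-q+1)\,\mathcal Z^aP(\nabla\log\mathcal Z).
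$$

Differentiate at $a=0$ and substitute $\nabla\log\mathcal Z=-\int x\,\pi_c(\mathrm dx)$. This gives the identity. The matrix $\int\mathcal H\,\mathrm d\pi_c$ is positive definite by A1(i). ∎

The second lemma is the adaptation of the witness of Childs (2026).

**Lemma S5.** *Assume A1, and let $\psi\ge0$ be a nonzero smooth function with compact support in $\mathsf U$. Let $\mathsf Q_\pm$ have densities proportional to the positive and negative parts of $\varphi=P(-\partial)\psi$. Then the following statements hold.*

*(i) There is $C_\psi>0$ such that $\int F\,\mathrm d(\mathsf Q_+-\mathsf Q_-)=C_\psi\int\psi\,P(\partial)F$ for every smooth $F$ on $\mathsf U$.*

*(ii) The transcript of any $M$ adaptive evaluations has the same law under $\mathsf Q_+$ and $\mathsf Q_-$.*

*Proof.* Integration by parts gives $\int\varphi F=\int\psi\,P(\partial)F$. Taking $F=1$ shows that $\int\varphi=0$. Taking $F=-\log\mathcal Z$ and using Lemma S4 shows that $\varphi\neq0$. The two parts of $\varphi$ thus have the same positive mass, which proves (i).

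For (ii), first fix $z_1,\dots,z_M$ and let $\mathsf N=\bigcap_m\ker\mathcal O_{z_m}$. By A1(ii), $\mathcal H$ has rank at most $2M<q$ on $\mathsf N^\perp$. So $P$ vanishes on $\mathsf N^\perp$, and the Fourier transform of $\varphi$ vanishes there too. This restriction is the Fourier transform of the continuous function $c\mapsto\int_{c+\mathsf N}\varphi$ on $\mathsf N^\perp$. Therefore

$$
\int_{c+\mathsf N}\varphi=0\qquad\text{for every }c\in\mathsf E.\tag{S8}
$$

Now consider an adaptive rule. We may fix its seed, reveal $\mathcal O_zc$ in full, and extend the rule measurably to all $c\in\mathsf E$. The vectors $c$ that produce a given partial transcript of length $m$ form an affine space parallel to $\bigcap_{l\le m}\ker\mathcal O_{z_l}$.

Let $\Phi$ be a bounded measurable function of the complete transcript. We show by backward induction on $m$ that $\varphi\Phi$ integrates to zero over each of these spaces.

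For $m=M$, the function $\Phi$ is constant on the space and (S8) applies. For $m<M$, the next evaluation point is constant on the space. The answer to that evaluation splits the space into parallel spaces of level $m+1$, and Fubini's theorem gives the claim.

At $m=0$ we obtain $\int_{\mathsf E}\varphi\Phi=0$, which is (ii). ∎
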